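# Optimal Lifted Inference for Gaussian Relational Continuous Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Continuous Models (RCMs) describe large joint densities by a few potentials shared among interchangeable objects. For pairwise Gaussian RCMs with $N$ unstructured atoms, the algorithm of Choi, Amir and Hill eliminates $n$ variables in time $O(nN^2)$. This paper extends exact lifted inference to all Gaussian RCMs, with atoms of any arity and any number of logical variables, and determines its cost. We obtain two results. First, whole atoms are eliminated, and all means and covariances are found, in $O(W^{1+\varepsilon})$ arithmetic operations, where $W$ is an explicit quantity independent of the domain sizes. Every algorithm for the covariances needs $W/250$ operations. Second, an arbitrary set of $n$ ground variables is eliminated in time $O(n)$ when the structure of the model is hierarchical. For every other structure, this task is as hard as counting triangles in a graph. A model of lending among banks illustrates the method.

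## 1 Introduction

Continuous quantities often belong to tuples of objects. A bank has a gain in each market, a loan has a lender and a borrower, and two sensors have a measured distance. A Gaussian model of such quantities has a ground variable for every tuple. Ground inference factors a matrix indexed by these variables, which soon becomes impractical.

Lifted inference (Poole, 2003; de Salvo Braz et al., 2005) treats interchangeable variables together. (Choi et al., 2010) brought it to continuous domains. Their Theorem 5 eliminates $n$ variables in time $O(nN^2)$ from a product of potentials $\exp(-(x-y)^2/2\sigma^2)$ over $N$ atoms. There, an atom is a set of fully exchangeable variables. Later methods allow overlapping logical variables (Hartwig et al., 2021; 2024), or solve particular models with two or three indices (Marrs et al., 2023; Barnes et al., 2023). To our knowledge, no previous work gives a general algorithm with a matching lower bound, or identifies the models in which linear-time elimination is possible.

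Here we address both questions. Our first algorithm eliminates whole atoms from any Gaussian RCM. It converts the $P$ parameters of the lifted precision matrix into small blocks of sizes $d_\rho$, works on each block, and converts back. Its cost is $O(W^{1+\varepsilon})$, where $W=\sum_\rho d_\rho^{\,\omega}\le P^{\omega/2}$ and $2\le\omega<2.38$ is the exponent of matrix multiplication (Theorem 4). For computing covariances, this is optimal up to the $\varepsilon$ for every list of atoms (Theorem 6). In the setting of (Choi et al., 2010), the bound $O(nN^2)$ becomes $O(N^2\min(n,N)^{0.38})$ (Corollary 5).

An arbitrary subset of an atom with two arguments has no symmetry, so eliminating it needs a different method. We give a condition on the structure of a model, called *hierarchical*, under which our second algorithm eliminates or observes any $n$ variables in time $O(n)$ (Theorem 9). Whenever the condition fails, elimination can count triangles (Theorem 10). Thus, unless triangles can be counted in linear time, the condition marks exactly how far linear-time elimination extends.

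Section 2 defines the models, and Section 3 outlines the algorithms. Section 4 treats whole atoms, and Section 5 treats arbitrary sets of variables. Section 6 works through an example. Sections 7 and 8 discuss earlier work and limitations. The lemmas are proved in Section 9.

## 2 Relational Continuous Models

Objects belong to disjoint *sorts*, such as banks and markets. A *parfactor* consists of logical variables, a constraint on them, a list of relational atoms such as *Gain*[S,B], and a potential on those atoms. The constraint may be any Boolean combination of equalities among logical variables and constants.

An RCM is *Gaussian* if each potential is the exponential of a polynomial of degree at most two. With $U$ the set of ground variables, the product of all ground potentials is proportional to
$$\exp(-\tfrac12 z^\top\Lambda z+\eta^\top z),\qquad z\in\mathbb R^U .$$
When the symmetric matrix $\Lambda$ is positive definite, this defines a density with covariance $\Sigma=\Lambda^{-1}$ and mean $\Sigma\eta$. Let $F\subseteq U$ and $Q=U\setminus F$, with $\Lambda_{FF}$ positive definite. *Eliminating* $F$ means computing
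$$\Lambda'=\Lambda_{QQ}-\Lambda_{QF}\Lambda_{FF}^{-1}\Lambda_{FQ},\qquad \eta'=\eta_Q-\Lambda_{QF}\Lambda_{FF}^{-1}\eta_F, \tag{1}$$
together with $\det\Lambda_{FF}$ and $\eta_F^\top\Lambda_{FF}^{-1}\eta_F$, which determine the constant factor of the integral.

We first *split* the model. Call an object *named* if it occurs as a constant. Let $\kappa$ bound the number of arguments of one sort in an atom. If a sort has fewer than $2\kappa$ unnamed objects, name them all. Then divide each atom according to which arguments coincide and which equal each named object.

After splitting, an atom $a$ has a set $I_a$ of *positions*, each with a sort. Its ground variables are the pairs $(a,x)$ with $x\in\Omega(I_a)$, where $\Omega(I)$ is the set of injections from $I$ to the unnamed objects. All maps in this paper preserve sorts. The list of the sets $I_a$ is the *signature*. From now on, $k=\max_a|I_a|$, and $\kappa$ is the largest number of positions of one sort in an atom. Each remaining sort $\sigma$ has $n_\sigma\ge2\kappa$ unnamed objects.

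The *pattern* of a pair $((a,x),(b,y))$ is the partial injection $\theta$ from $I_b$ to $I_a$ with $\theta(i)=j$ exactly when $y_i=x_j$. Every partial injection occurs, because $n_\sigma\ge2\kappa$. The triples $(a,b,\theta)$ index the orbits of pairs under permutations of the unnamed objects. A matrix $A$ is *invariant* if its entries depend only on this triple. We call the entries $A_{ab}(\theta)$ its *parameters*, and write $P$ for their number. The matrix $\Lambda$ is invariant, and $\eta$ is constant on each atom. Conversely, every such pair with $\Lambda$ symmetric is an RCM whose potentials have at most two arguments.

The parameters are found by listing the ways in which the logical variables of a parfactor can coincide with one another and with named objects. For each way, the number of groundings is a product of falling factorials $(m)_j=m(m-1)\cdots(m-j+1)$, and each monomial is spread evenly over one orbit. The cost of this step does not depend on the $n_\sigma$, and we take the parameters as our input. Time counts arithmetic operations, comparisons and dictionary accesses.

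## 3 Algorithm Overview for Gaussian RCMs

Figure 1 shows the two procedures. *Block Constant* applies to every model and returns another Gaussian RCM. To keep only a few query variables, we name their objects before splitting, so that the other variables form a union of atoms. *Tree Linear* applies to hierarchical models, and it never splits on the variables that it removes.

---

PROCEDURE **Block-Constant**($\Lambda,\eta,F$), where $F$ is a union of atoms (Section 4)

1. Convert the parameters of $\Lambda$ into blocks $\Lambda^\rho$.
2. Apply Equation 1 to each block.
3. Convert the resulting blocks into parameters.

PROCEDURE **Tree-Linear**($A,F,y$), where $F$ is any set of variables (Section 5)

1. Arrange $F$ in a tree according to the objects that its variables share.
2. From the leaves to the root, compute a table of bounded size at each node.
3. Answer queries about $A_{FF}^{-1}$ and the vector $y$ from these tables.

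---

Figure 1: The two elimination procedures.

## 4 Constant Time Elimination of Relational Atoms

This section presents our first main result. We describe the blocks, give the algorithm, and then prove the lower bound.

### 4.1 Harmonic Components

**Definition 1 (*Harmonic Function*)** Extend a function $h$ on $\Omega(S)$ by zero to non-injective maps. It is *harmonic* if its sum over any one argument, with the other arguments fixed, is zero. The harmonic functions form a space $H_S$. ∎

Let $\theta$ be a pattern from $b$ to $a$, and let $S\subseteq I_b$. Let $s_\sigma$, $t_\sigma$ and $u_\sigma$ count the positions of sort $\sigma$ in $I_a$, in $S\setminus\operatorname{dom}\theta$ and in $I_b\setminus(S\cup\operatorname{dom}\theta)$, respectively. Put
$$w(\theta,S)=\prod_\sigma(-1)^{t_\sigma}(n_\sigma-s_\sigma-t_\sigma)_{u_\sigma}.$$
For a pattern $f$ from $b$ to $a$ with domain $S$, define
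$$\hat A_{ab}(f)=\sum_{\theta:\ \theta|_S\subseteq f}w(\theta,S)\,A_{ab}(\theta). \tag{2}$$
Here $\theta|_S$ is the restriction of $\theta$ to $S\cap\operatorname{dom}\theta$.

**Lemma 1** *For invariant $A$, $h\in H_S$ and $x\in\Omega(I_a)$,*
$$\sum_{y\in\Omega(I_b)}A((a,x),(b,y))\,h(y|_S)=\sum_{f:\ \operatorname{dom}f=S}\hat A_{ab}(f)\,h(x\circ f).$$

We now arrange the numbers $\hat A_{ab}(f)$ into matrices. The *type* $r$ of a set of positions records how many it has of each sort. Fix a reference set $[r]$ of each type. Its permutation group $G_r$ is a product of symmetric groups. A *slot* is a pair $(a,S)$ with $S\subseteq I_a$. Let $N_r$ be the number of slots of type $r$, and fix a bijection $\iota_{a,S}:[r]\to S$ for each slot.

A pattern $f$ with domain $S$ and image $S'$ corresponds to the slots $(a,S')$ and $(b,S)$ and the element $g\in G_r$ with $f\circ\iota_{b,S}=\iota_{a,S'}\circ g$. Hence Equation 2 defines, for each type that occurs, an $N_r\times N_r$ matrix $\hat A_r$ over the group algebra $\mathbb R[G_r]$.

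Applying an irreducible representation $\rho$ of $G_r$ to every entry of $\hat A_r$ gives the *block* $A^\rho$. We use tensor products of Young's seminormal representations, which are rational. The block has size $d_\rho=N_r\dim\rho$, and each of its rows is labelled by an atom. Summing over all types and their representations, we have
$$P=\sum_\rho d_\rho^{\,2},\qquad\text{and we define}\qquad W=\sum_\rho d_\rho^{\,\omega}.$$
Thus $P\le W\le P^{\omega/2}$, and both quantities depend only on the signature.

**Lemma 2** *The map $A\mapsto(A^\rho)_\rho$ is an algebra isomorphism from the invariant matrices onto $\bigoplus_\rho\mathbb R^{d_\rho\times d_\rho}$. There are integers $\mu_\rho\ge1$, depending only on $\rho$ and the $n_\sigma$, such that one change of basis makes every invariant $A$ block diagonal with $\mu_\rho$ copies of $A^\rho$.*

**Lemma 3** *The blocks can be computed from the parameters, and the parameters from the blocks, in $O((k+1)2^\kappa P)$ operations. The same bound covers all the $\mu_\rho$.*

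### 4.2 Elimination in Blocks

**Algorithm 'Block *Constant*'**

Let $F$ be a union of atoms. Equation 2 treats each pair of atoms separately. The blocks of $\Lambda_{FF}$, $\Lambda_{QF}$ and $\Lambda_{QQ}$ are therefore the submatrices of the $\Lambda^\rho$ with the corresponding labels. By Lemma 2,
$$(\Lambda')^\rho=\Lambda^\rho_{QQ}-\Lambda^\rho_{QF}(\Lambda^\rho_{FF})^{-1}\Lambda^\rho_{FQ},\qquad \det\Lambda_{FF}=\prod_\rho(\det\Lambda^\rho_{FF})^{\mu_\rho}. \tag{3}$$
The algorithm evaluates these expressions and leaves the determinant in product form. The block of the empty type describes the action of $\Lambda$ on vectors that are constant on each atom. It supplies $\eta'$ and $\eta_F^\top\Lambda_{FF}^{-1}\eta_F$.

**Theorem 4** *For every $\varepsilon>0$, 'Block Constant' eliminates any union $F$ of atoms with $\Lambda_{FF}$ positive definite in $O(W^{1+\varepsilon})$ operations. If $\Lambda$ is positive definite, all means and covariances are obtained, as parameters, within the same bound. The implied constant depends only on $\varepsilon$.*

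**Proof** Equation 3 gives correctness, and the blocks of $\Sigma$ are $(\Lambda^\rho)^{-1}$. Products, inverses and determinants of size $d$ cost $O(d^{\omega+\varepsilon})$ (Bunch & Hopcroft, 1974). Their total cost is $O(W^{1+\varepsilon})$.

Counting the patterns from an atom to itself gives $P\ge2^k$ and $P\ge\kappa!$. Hence $(k+1)2^\kappa=O(P^\varepsilon)$. By Lemma 3, the conversions cost $O(P^{1+\varepsilon})$, and $P\le W$. ∎

**Corollary 5** *In the setting of Theorem 5 of (Choi et al., 2010), any $n$ variables drawn from $t$ of the $N$ atoms are eliminated in $O(N^2t^{\,\omega-2+\varepsilon})$ operations. Here $t\le\min(n,N)$.*

**Proof** Give each atom its own sort and one position. Divide each affected sort into its eliminated and retained parts, and name the object in any part of size one. This leaves at most $2N$ atoms. The block of the empty type has size at most $2N$, and the other blocks have size one. The conversions cost $O(N^2)$. In the large block, cut the matrices of Equation 3 into $t\times t$ tiles. One inversion and $O((N/t)^2)$ products of tiles suffice. ∎

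### 4.3 A Matching Lower Bound

We use the asymptotic sum inequality (Schönhage, 1981): if $p$ independent products of square matrices, of sizes $e_1,\dots,e_p$, have bilinear rank at most $R$ and $R>p$, then $\sum_i e_i^{\,\omega}\le R$.

**Theorem 6** *Fix any signature and any domain sizes $n_\sigma\ge2\kappa$. Every algebraic computation tree that maps the parameters of each positive definite invariant $\Lambda$ to those of $\Sigma$ performs at least $W/250$ multiplications and divisions on some input.*

**Proof** Suppose that $L$ such operations always suffice. The inputs following each path form a semialgebraic set, so one path is followed on a neighborhood of some $\Lambda_0$. Expand every value on that path as a power series in $Y=\Lambda-\Lambda_0$.

With subscripts denoting degrees, the quadratic part of a product $fg$ is $f_0g_2+f_2g_0+f_1g_1$. That of a quotient $q=f/g$ is $(f_2-q_0g_2-q_1g_1)/g_0$. Each operation introduces at most one new product of linear forms (Strassen, 1973). Thus $L$ such products span the quadratic part of the output, which is $\Lambda_0^{-1}Y\Lambda_0^{-1}Y\Lambda_0^{-1}$.

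The matrix $\Lambda_0^{1/2}$ is invariant, so linear substitutions turn this map into $Y\mapsto Y^2$. By polarization, the bilinear map $(Y,Z)\mapsto YZ+ZY$ on symmetric invariant matrices has rank at most $2L$.

By Lemma 2, each block describes the action of the invariant matrices on a subspace of $\mathbb R^U$. Choose orthonormal bases of these subspaces. Symmetric invariant matrices then correspond to arbitrary tuples of symmetric blocks.

Put $e_\rho=\max(1,\lfloor d_\rho/3\rfloor)\ge d_\rho/5$. If $d_\rho\ge3$, take three disjoint groups of $e_\rho$ coordinates. Let $Y$ be supported on submatrices $(1,2)$ and $(2,1)$, and $Z$ on $(2,3)$ and $(3,2)$. Then $(YZ+ZY)_{13}=Y_{12}Z_{23}$ is a general matrix product. If $d_\rho<3$, restrict the block to scalars.

Independent products of sizes $e_\rho$ therefore have rank at most $2L$, and counting their outputs gives $2L\ge\sum e_\rho^2$. If all $e_\rho=1$, this says $2L\ge\sum e_\rho^{\,\omega}$. Otherwise $2L$ exceeds the number of blocks, and the sum inequality gives the same conclusion. Finally, $\sum e_\rho^{\,\omega}\ge W/125$. ∎

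## 5 Exact Lifted Inference with Arbitrary Sets of Variables

This section presents our second main result. The signature is now fixed, and implied constants may depend on it. They do not depend on the domain sizes, the parameters or the set $F$.

### 5.1 Conditions for Linear Time Elimination

For a triple $e=(a,b,\theta)$, let $B_e$ have entry 1 at $((a,x),(b,y))$ when $x_{\theta(i)}=y_i$ for all $i\in\operatorname{dom}\theta$, and entry 0 elsewhere. We say that such variables *agree on* $e$. They may share further objects. By Möbius inversion, the $B_e$ are a basis of the invariant matrices.

A *template* $\mathcal T$ is a set of triples that contains the identity of each atom and is closed under the reversal $(a,b,\theta)\mapsto(b,a,\theta^{-1})$. A model *has template* $\mathcal T$ if $\Lambda$ lies in the span of $\{B_e:e\in\mathcal T\}$.

**Definition 2 (*Hierarchical Template*)** Choose for each atom a chain $\emptyset=S_{a,0}\subsetneq S_{a,1}\subsetneq\dots\subsetneq S_{a,j_a}=I_a$. A triple $(a,b,\theta)$ is *compatible, of depth $j$,* if $\operatorname{dom}\theta=S_{b,j}$ and $\theta(S_{b,i})=S_{a,i}$ for all $i\le j$. A template is *hierarchical* if some choice of chains makes all its triples compatible. ∎

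For example, linking *Gain*[S,B] to *Market*[S] is hierarchical. Linking it to both *Market*[S] and *Revenue*[B] is not. A template is always hierarchical if each atom has at most one position.

**Lemma 7** *For fixed chains, the span of the compatible $B_e$ is closed under products. In particular, it contains $\Sigma$ whenever it contains $\Lambda$.*

### 5.2 A Linear Time Elimination

Let $A$ be a positive definite matrix in the span of the compatible $B_e$, and let $|F|=n$. The *flag* of a variable $(a,x)$ is the sequence of object sets $x(S_{a,0}),\dots,x(S_{a,j_a})$. The prefixes of the flags of $F$ form a tree with $O(n)$ nodes and depth at most $k$. Let $F_\nu$ contain the variables of $F$ whose flags begin with the node $\nu$.

For $z\in\Omega(S_{a,j})$, the *column* $(a,j,z)$ is the indicator vector of the variables $(a,x)\in F$ with $x|_{S_{a,j}}=z$. Attach each nonzero column to the node $z(S_{a,0}),\dots,z(S_{a,j})$. Each node has $O(1)$ columns, which form a matrix $C_\nu$.

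On $F$, a compatible $B_e$ is the sum over $z$ of the outer products of the columns $(a,j,z)$ and $(b,j,z\circ\theta)$. These two columns belong to the same node. Consequently,
$$A_{FF}=\sum_\nu C_\nu R_\nu C_\nu^\top$$
for matrices $R_\nu$ of bounded size, read from the coefficients of $A$. Let $A_\nu$ be the part of this sum over $\nu$ and its descendants, regarded as a matrix on $F_\nu$. The $R_\nu$ may be indefinite, but the partial sums are not.

**Lemma 8** *Every $A_\nu$ is positive definite.*

**Algorithm 'Tree *Linear*'**

Let $D_\nu$ be block diagonal, with the matrix $A_{\nu'}$ for each child $\nu'$ and with the identity on the variables whose flags end at $\nu$. The unit vectors of those variables are columns of $C_\nu$. Subtracting 1 from the corresponding diagonal entries of $R_\nu$ gives $R'_\nu$ with $A_\nu=D_\nu+C_\nu R'_\nu C_\nu^\top$. Put $E_\nu=I+R'_\nu C_\nu^\top D_\nu^{-1}C_\nu$. The determinant lemma and the Woodbury identity give
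$$\det A_\nu=\det D_\nu\det E_\nu,\qquad A_\nu^{-1}=D_\nu^{-1}-D_\nu^{-1}C_\nu E_\nu^{-1}R'_\nu C_\nu^\top D_\nu^{-1}. \tag{4}$$
By Lemma 8 and the first identity, $E_\nu$ is invertible.

Attach a given vector $y\in\mathbb R^F$ to the root as one more column, with zero coefficients in $R_\nu$. Working upward, the algorithm stores $E_\nu$, $\det A_\nu$, $c^\top D_\nu^{-1}c'$ and $c^\top A_\nu^{-1}c'$. Here $c$ and $c'$ range over the columns of $\nu$ and its ancestors, restricted to $F_\nu$.

**Theorem 9** *Suppose that the template is hierarchical and $\Lambda$ is positive definite. 'Tree Linear' eliminates any $n$ ground variables in time $O(n)$, after which any entry of $\Lambda'$ or $\eta'$ is available in time $O(1)$. It also conditions on arbitrary values of any $n$ variables in time $O(n)$, after which any posterior mean or covariance is available in time $O(1)$.*

**Proof** The stored values $c^\top D_\nu^{-1}c'$ are sums of stored values of the children and $O(1)$ further terms. Equation 4 then gives the other stored values. The work at a node is proportional to one plus its number of children, so the total is $O(n)$.

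We claim that $c^\top A_\nu^{-1}c'$ and $c^\top D_\nu^{-1}c'$ are available in time $O(1)$ for any two columns. If both belong to $\nu$ or its ancestors, the values are stored. If either belongs to a node incomparable with $\nu$, the values are zero. Otherwise one column is supported under a single child $\nu'$, and $c^\top D_\nu^{-1}c'=c^\top A_{\nu'}^{-1}c'$. Equation 4 expresses $c^\top A_\nu^{-1}c'$ through $O(1)$ values involving $D_\nu^{-1}$. The recursion has bounded depth and branching, which proves the claim.

For every ground variable $u$, the vector $A_{Fu}$ is a known combination of $O(1)$ columns. Thus $A_{uF}A_{FF}^{-1}A_{Fv}$, $A_{uF}A_{FF}^{-1}y$ and $y^\top A_{FF}^{-1}y$ each take time $O(1)$. Taking $A=\Lambda$ and $y=\eta_F$ gives the elimination.

For conditioning, compute $\Sigma$ by Theorem 4. By Lemma 7 we may take $A=\Sigma$. Let $y$ be the observed values minus their prior means. The posterior mean of $u$ is $(\Sigma\eta)_u+\Sigma_{uF}\Sigma_{FF}^{-1}y$, and the posterior covariance of $u$ and $v$ is $\Sigma_{uv}-\Sigma_{uF}\Sigma_{FF}^{-1}\Sigma_{Fv}$. ∎

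The two algorithms can be combined. In any positive definite Gaussian RCM, name the objects of a fixed query and eliminate all atoms with two or more positions. The result is hierarchical. Hence arbitrary evidence on atoms with one position can always be processed in linear time.

### 5.3 Necessity of the Condition

The classical bound for counting triangles in a graph with $m$ edges is $O(m^{2\omega/(\omega+1)})$ (Alon et al., 1997), and this exponent is at least $4/3$. It is conjectured that even detecting a triangle cannot be done in time $m^{1+o(1)}$ (Abboud & Vassilevska Williams, 2014).

**Theorem 10** *Fix a template $\mathcal T$ that is not hierarchical, and let $\gamma\ge1$. Suppose that, for all positive definite models with template $\mathcal T$ and all sets $F$ of $n$ variables, an algorithm computes in time $O(n^\gamma)$ either (i) $\det\Lambda_{FF}$ or (ii) up to $n$ requested diagonal entries of $\Lambda'$. Then the triangles of a graph with $m$ edges can be counted in time $O(m^\gamma)$, in the same cost model.*

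**Proof** We find a path in the template, use it to encode a graph, and extract the triangles from a count of closed walks.

*A crossing path.* Let $(\mathcal F_a)$ be the smallest families of sets such that $\emptyset,I_a\in\mathcal F_a$, and $\theta(S\cap\operatorname{dom}\theta)\in\mathcal F_a$ whenever $(a,b,\theta)\in\mathcal T$ and $S\in\mathcal F_b$. By closure under reversal, $\operatorname{dom}\theta\in\mathcal F_b$, and $\theta$ is a bijection between the members of $\mathcal F_b$ inside its domain and the members of $\mathcal F_a$ inside its image. If all the families were chains, $\mathcal T$ would be hierarchical. So some $\mathcal F_a$ contains incomparable sets $S$ and $S'$. Choose $i\in S\setminus S'$ and $i'\in S'\setminus S$.

A *shape* is a ground variable in which some objects are replaced by placeholders $\xi$ or $\zeta$. Start with a shape of $a$ having $\xi$ at $i$, $\zeta$ at $i'$, and fixed background objects elsewhere. We move a shape along a triple by copying the matched entries and filling the other positions with new background objects.

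The set $S$ is the image of a composition of patterns from $\mathcal T$. Moving backward through this composition always retains $\xi$ and eventually drops $\zeta$. Stop when $\zeta$ is first dropped. Doing the same for $S'$ retains $\zeta$ and drops $\xi$. Joining the two paths gives shapes $s_0,\dots,s_\ell$. The first contains only the placeholder $\xi$, the last only $\zeta$, and the others contain both. Consecutive shapes agree on a triple of $\mathcal T$ that matches all their common placeholders.

*Encoding a graph.* Delete isolated vertices, and take four disjoint copies $V_1,\dots,V_4$ of the vertex set. The *sides* $V_1V_2$, $V_2V_3$ and $V_3V_4$ carry the adjacency relation. The side $V_4V_1$ carries equality. The number $\Delta$ of 4-cycles with one vertex in each part is six times the number of triangles.

Regard $V_1,V_3$ as objects of the sort of $\xi$, and $V_2,V_4$ as objects of the sort of $\zeta$, all distinct from the background objects. Form the following disjoint *classes* of ground variables:

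- For each part, substitute all its vertices into $s_0$ or $s_\ell$, as appropriate.
- For each side and each distinct shape among $s_1,\dots,s_{\ell-1}$, substitute all edges of that side.

Their union $X$ has size $O(m)$, and domains of size $O(m)$ suffice. Let $X_1$ be the class of the part $V_1$.

*Counting walks.* Put $M=\sum_{e\in\mathcal T}B_e$, $L=4\ell$ and $R=|\mathcal T||U||X|$. Take $\Lambda=I+\delta M$ with $\delta=1/(5R^{L+1})$. This matrix has template $\mathcal T$ and is positive definite.

In case (i), take $F=X$. The coefficients of $\det(I+\delta M_{XX})$ through degree $L$ determine $\operatorname{tr}M_{XX}^L$ by Newton's identities. This trace counts the closed walks of length $L$ in $X$, weighted by $M$.

In case (ii), take $F=X\setminus X_1$ and sum the entries
$$\Lambda'_{uu}=1+\delta M_{uu}-\sum_{j\ge2}(-\delta)^jM_{uF}M_{FF}^{\,j-2}M_{Fu}$$
over $u\in X_1$. Up to sign, the coefficient of $\delta^L$ counts the closed walks of length $L$ that start in $X_1$ and otherwise stay in $F$.

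In both series, the coefficient of $\delta^j$ is an integer of magnitude at most $R^j$ for $j\ge1$, and the constant term is known. For $j\le L$, subtracting the lower terms and dividing by $\delta^j$ gives this coefficient with error at most $2\delta R^{L+1}<1/2$. Binary search recovers it in $O(\log m)$ operations.

*Isolating the triangles.* Expand the walk count according to the sequence of classes visited and the triples used. There are $O(1)$ terms. Agreement on a triple is either impossible or a conjunction of equalities between vertices in the same part. After these identifications, each possible term counts assignments to some number $c\le2L$ of vertex variables, subject to edge constraints.

Apply inclusion–exclusion over deleting the classes of each side. This retains only the terms that visit all four sides. Such a term has $c\ge4$. If $c=4$, there is one vertex variable per part, and the term equals $\Delta$. At least one term has $c=4$: follow the crossing path forward and backward alternately around the four sides.

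Now replace every vertex by $t$ copies, and every edge by all $t^2$ edges between the copies. Each term is multiplied by $t^c$. Interpolating from $t=1,\dots,2L+1$ gives the coefficient of $t^4$. It equals $C\Delta$ for a positive integer $C$ that depends only on the template and the chosen path. The reduction uses $O(1)$ calls, each with $n=O(m)$. ∎

## 6 An Example

We illustrate 'Block Constant' by hand on a model of lending among $m\ge4$ banks. Let $L(x,y)$ be the net loan from $x$ to $y$. For $\alpha,\beta>0$, take the potentials
$$\exp\!\big(-\tfrac\alpha2L(x,y)^2\big),\qquad \exp\!\big(-\tfrac\beta2(L(x,y)+L(y,z)-L(x,z))^2\big)$$
over distinct banks. The second potential has three logical variables from one sort, and it uses one atom three times.

There are $P=7$ parameters. The diagonal of $\Lambda$ is $\alpha+3(m-2)\beta$. Two loans that share only the lender, or only the borrower, have entry $-2\beta$. Two loans forming a path through three banks have entry $\beta$, in either order. The remaining two parameters are zero. Equation 2 gives the following blocks.

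| Positions in the type | $d_\rho$ | Eigenvalues of $\Lambda^\rho$ | $\mu_\rho$ |
|---|---|---|---|
| 0 | 1 | $\alpha+(m-2)\beta$ | $1$ |
| 1 | 2 | $\alpha$ and $\alpha+2(m-1)\beta$ | $m-1$ |
| 2, symmetric | 1 | $\alpha+(3m-4)\beta$ | $m(m-3)/2$ |
| 2, antisymmetric | 1 | $\alpha+3m\beta$ | $(m-1)(m-2)/2$ |

The variance of each loan is $\sum_\rho\mu_\rho\operatorname{tr}((\Lambda^\rho)^{-1})/(m(m-1))$. Thus one $2\times2$ inversion and three reciprocals replace an inversion of size $m(m-1)$. The template is not hierarchical, so Theorem 10 applies to eliminating arbitrary subsets of the loans under this template.

## 7 Related Work

(Choi et al., 2010) introduced RCMs and the elimination bound improved here. It also gave constant-time rules for two special products of potentials. (Choi et al., 2011) applied the approach to Kalman filtering, and (Ahmadi et al., 2011) lifted Gaussian belief propagation. (Hartwig & Möller, 2020; Hartwig et al., 2021; 2024) developed lifted matrix operations and evidence handling for Gaussian Bayesian networks with overlapping logical variables. Their Kronecker representation has one factor per logical variable. Our patterns also exchange arguments of the same sort, as in Section 6.

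The existence of the blocks in Lemma 2 is classical. It underlies symmetry reduction in optimization (Gatermann & Parrilo, 2004) and the theory of partition algebras (Halverson & Ram, 2005). (Barnes et al., 2023) uses these blocks to solve the invariant Gaussian model of a tensor with three indices for general domain size. (Marrs et al., 2023) inverts the covariance of an exchangeable array by solving a linear system for its parameters. In general, a dense solve of that kind has size $P$, whereas our largest block has size at most $\sqrt P$.

Our harmonic components are a version of the decomposition of (Hoeffding, 1948). Passing from partial injections to matrices over group algebras follows the Fourier transform for the rook monoid (Malandro & Rockmore, 2010). The $B_e$ are analogues of the diagram basis, which (Godfrey et al., 2023) uses for fast multiplication. Theorem 6 applies standard tools of algebraic complexity (Bürgisser et al., 1997).

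Hierarchical structure also governs query evaluation in probabilistic databases (Dalvi & Suciu, 2007) and elimination in plated discrete models (Obermeyer et al., 2019). For Gaussian random effects, it is known that nested designs admit linear-time message passing while crossed designs are more difficult (Papaspiliopoulos et al., 2023). Theorems 9 and 10 turn that distinction into a dichotomy over all templates. The interpolation in Theorem 10 follows the idea of isolating one term in a sum of homomorphism counts (Curticapean et al., 2017).

In discrete models, three logical variables already allow $\#\mathrm P_1$-hard inference (Beame et al., 2015). Theorem 4 shows that Gaussian models have no such barrier.

## 8 Conclusion and Future Work

We have given an exact lifted algorithm for every Gaussian RCM. Its operation count is independent of the domain sizes, and for covariances it is optimal up to an arbitrarily small exponent. We have also characterized the templates that allow arbitrary variables to be eliminated in linear time.

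The results have two main limitations. First, they count exact arithmetic operations. We have not studied numerical stability or run experiments. Second, Theorem 10 excludes linear time only if triangle counting is hard in our cost model, and its reduction chooses the parameters within the template. A classification for each fixed choice of parameters remains open.

## 9 Appendix

**Proof of Lemma 1** Fix a pattern $\theta$, and sum $h(y|_S)$ over the $y$ that have this pattern with $x$. On $\operatorname{dom}\theta$ we have $y=x\circ\theta$. The other entries of $y$ are distinct objects outside $x(I_a)$. Put $T=S\setminus\operatorname{dom}\theta$. Once $y|_T$ is chosen, the remaining entries can be filled in $\prod_\sigma(n_\sigma-s_\sigma-t_\sigma)_{u_\sigma}$ ways.

Since $h$ vanishes on non-injective maps, the entries on $T$ may be summed independently over the objects outside $x(I_a)$. By harmonicity, each of these sums is the negative of the sum over the objects inside $x(I_a)$. Making this replacement $|T|$ times gives
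$$w(\theta,S)\sum_f h(x\circ f),$$
where $f$ ranges over the injections $S\to I_a$ that extend $\theta|_S$. Multiply by $A_{ab}(\theta)$ and sum over $\theta$. ∎

**Proof of Lemma 2** Let $\mathcal H$ be the direct sum, over all slots, of one copy of $H_{[r]}$, where $r$ is the type of the slot. Define $\Phi:\mathcal H\to\mathbb R^U$ by sending $h$ in slot $(a,S)$ to the vector with entries $h(x\circ\iota_{a,S})$ on atom $a$ and zero elsewhere. The group $G_r$ acts on $H_{[r]}$ by $(gh)(z)=h(z\circ g)$. Thus $\hat A=\bigoplus_r\hat A_r$ acts on $\mathcal H$, and Lemma 1 says that
$$A\Phi=\Phi\hat A. \tag{5}$$

First, $\Phi$ is onto. Among the functions on $\Omega(I)$, the space $H_I$ is the orthogonal complement of the span of the functions that ignore some position. Induction on $|I|$ therefore writes every function as a sum of harmonic functions of subsets of $I$.

Second, if $\hat A$ acts as zero, then $A\Phi=0$ and so $A=0$. In particular, $A\mapsto\hat A$ is injective. Both spaces have dimension $P$, so it is a bijection onto the tuples of matrices over the group algebras. Moreover, these tuples act faithfully on $\mathcal H$.

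Third, $\Phi$ is injective. Suppose $\Phi h=0$, and choose $A$ so that $\hat A$ is the projection onto one slot. Equation 5 shows that $\Phi$ annihilates the component of $h$ in that slot. Every injection on $S$ extends to $I_a$, so this component is zero.

Hence $A=\Phi\hat A\Phi^{-1}$, and by faithfulness $A\mapsto\hat A$ is an algebra isomorphism. The irreducible representations identify $\mathbb R[G_r]$ with a direct sum of full real matrix algebras, which proves the first assertion.

Finally, decompose $H_{[r]}$ into irreducible representations, with $\mu_\rho$ copies of $\rho$. On one such copy, taken in each of the $N_r$ slots, $\hat A$ acts as $A^\rho$. Faithfulness gives $\mu_\rho\ge1$. ∎

**Proof of Lemma 3** *From parameters to blocks.* Fix $a$ and $b$, and suppose first that there is one sort and there are $p$ patterns from $b$ to $a$. For each $S\subseteq I_b$, scan the patterns $\theta$ and add $w(\theta,S)A_{ab}(\theta)$ to a cell indexed by $(S,\theta|_S)$. For each $f$ with domain $S$, add the $2^{|S|}$ cells indexed by its restrictions. This evaluates Equation 2 in $O((|I_b|+1)2^{|I_b|}p)$ operations.

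With several sorts, Equation 2 is the tensor product of these maps. We apply them one sort at a time, skipping the sorts absent from $I_b$, for which the map is the identity. The total over all $a$ and $b$ is $O((k+1)2^\kappa P)$.

The Fourier transform on the symmetric group of degree $j$, in Young's seminormal form, takes $O(j^3j!)$ operations (Clausen & Baum, 1993). Applying it to each factor of $G_r$ and each entry of $\hat A_r$ costs $O(k\kappa^2P)$, which is within the bound.

*Multiplicities.* Apply the bijectivity of $\Phi$ to a single atom with positions $[r]$. The functions on $\Omega([r])$ are the direct sum of the $H_S$ for $S\subseteq[r]$, and $g\in G_r$ maps $H_S$ to $H_{g(S)}$. The trace of $g$ is therefore the sum of its traces on the $H_S$ for which $S$ is a union of cycles of $g$. That trace is $|\Omega([r])|$ if $g$ is the identity, and zero otherwise.

The same holds with any union of cycles in place of $[r]$. Möbius inversion over sets of cycles gives the character of $H_{[r]}$:
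$$\chi_r(g)=\prod_\sigma\sum_{j=0}^{\varphi_\sigma}(-1)^{c_\sigma-j}\binom{\varphi_\sigma}{j}(n_\sigma)_j .$$
Here $c_\sigma$ and $\varphi_\sigma$ count the cycles and the fixed points of $g$ in sort $\sigma$. One Fourier transform per type now yields $\mu_\rho=|G_r|^{-1}\operatorname{tr}\sum_g\chi_r(g)\rho(g)$.

*From blocks to parameters.* Let $O_e$ be the indicator matrix of the orbit $e=(a,b,\theta)$. Its number $|e|$ of nonzero entries is a product of falling factorials. By Lemma 2,
$$|e|\,A_{ba}(\theta^{-1})=\operatorname{tr}(O_eA)=\sum_\rho\mu_\rho\operatorname{tr}(O_e^\rho A^\rho).$$
As $e$ varies, the right side is the transpose of the forward linear map, applied to the blocks $\mu_\rho(A^\rho)^\top$. Reversing the edges of a linear circuit computes the transposed map, with cost proportional to the circuit size plus its numbers of inputs and outputs. Hence the reverse conversion has the same bound. ∎

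**Proof of Lemma 7** Take compatible triples $e=(a,b,\theta)$ and $e'=(b,c,\theta')$. Products with different middle atoms are zero. An entry of $B_eB_{e'}$ counts the variables of $b$ that agree with the row variable on $e$ and with the column variable on $e'$.

The sets $\operatorname{dom}\theta$ and $\operatorname{im}\theta'$ belong to the chain of $b$, so one contains the other. The middle variable is prescribed on the larger set. The two prescriptions are consistent exactly when the outer variables agree on $e''=(a,c,\theta\circ\theta')$. In that case the number of completions does not depend on the outer variables. Thus $B_eB_{e'}$ is a multiple of $B_{e''}$, and $e''$ is compatible. The span contains the identity, and $\Sigma$ is a polynomial in $\Lambda$. ∎

**Proof of Lemma 8** At the root, $A_\nu=A_{FF}$ is positive definite. Otherwise let $\nu=(Z_0,\dots,Z_j)$ with $j\ge1$. Choose an object in $Z_j\setminus Z_{j-1}$ and an object of the same sort outside $Z_j$, which exists because $n_\sigma\ge2\kappa$. Let $\tau$ exchange them.

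Take $u,u'\in F_\nu$. The terms of depth at least $j$ in $A(u,u')$ sum to $A_\nu(u,u')$. The flags of $u$ and $\tau u'$ differ at depth $j$, so $A(u,\tau u')$ has no such terms. Since $\tau$ fixes $Z_{j-1}$ pointwise, the terms of smaller depth are the same in the two entries. Hence
$$A(u,u')-A(u,\tau u')=A_\nu(u,u').$$
Let $v\ne0$ be supported on $F_\nu$. The vectors $v$ and $\tau v$ have disjoint supports, and $A$ is invariant under $\tau$. Therefore
$$2\,v^\top A_\nu v=(v-\tau v)^\top A\,(v-\tau v)>0. \qquad∎$$

## References

Abboud, A., & Vassilevska Williams, V. (2014). Popular conjectures imply strong lower bounds for dynamic problems. *FOCS*.

Ahmadi, B., Kersting, K., & Sanner, S. (2011). Multi-evidence lifted message passing, with application to PageRank and the Kalman filter. *IJCAI*.

Alon, N., Yuster, R., & Zwick, U. (1997). Finding and counting given length cycles. *Algorithmica*, 17.

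Barnes, G., Padellaro, A., & Ramgoolam, S. (2023). Permutation invariant tensor models and partition algebras. arXiv:2312.09205.

Beame, P., Van den Broeck, G., Gribkoff, E., & Suciu, D. (2015). Symmetric weighted first-order model counting. *PODS*.

Bunch, J. R., & Hopcroft, J. E. (1974). Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 28.

Bürgisser, P., Clausen, M., & Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.

Choi, J., Amir, E., & Hill, D. J. (2010). Lifted inference for relational continuous models. *UAI*. arXiv:1203.3473.

Choi, J., Guzman-Rivera, A., & Amir, E. (2011). Lifted relational Kalman filtering. *IJCAI*.

Clausen, M., & Baum, U. (1993). Fast Fourier transforms for symmetric groups: theory and implementation. *Mathematics of Computation*, 61.

Curticapean, R., Dell, H., & Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *STOC*.

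Dalvi, N., & Suciu, D. (2007). Efficient query evaluation on probabilistic databases. *VLDB Journal*, 16.

de Salvo Braz, R., Amir, E., & Roth, D. (2005). Lifted first-order probabilistic inference. *IJCAI*.

Gatermann, K., & Parrilo, P. A. (2004). Symmetry groups, semidefinite programs, and sums of squares. *Journal of Pure and Applied Algebra*, 192.

Godfrey, C., Rawson, M. G., Brown, D., & Kvinge, H. (2023). Fast computation of permutation equivariant layers with the partition algebra. arXiv:2303.06208.

Halverson, T., & Ram, A. (2005). Partition algebras. *European Journal of Combinatorics*, 26.

Hartwig, M., Braun, T., & Möller, R. (2021). Handling overlaps when lifting Gaussian Bayesian networks. *IJCAI*.

Hartwig, M., & Möller, R. (2020). Lifted query answering in Gaussian Bayesian networks. *PGM*.

Hartwig, M., Möller, R., & Braun, T. (2024). An extended view on lifting Gaussian Bayesian networks. *Artificial Intelligence*.

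Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Malandro, M., & Rockmore, D. N. (2010). Fast Fourier transforms for the rook monoid. *Transactions of the AMS*, 362. arXiv:0709.4175.

Marrs, F. W., Fosdick, B. K., & McCormick, T. H. (2023). Regression of exchangeable relational arrays. *Biometrika*. arXiv:1701.05530.

Obermeyer, F., et al. (2019). Tensor variable elimination for plated factor graphs. *ICML*.

Papaspiliopoulos, O., Stumpf-Fétizon, T., & Zanella, G. (2023). Scalable Bayesian computation for crossed and nested hierarchical models. *Electronic Journal of Statistics*. arXiv:2103.10875.

Poole, D. (2003). First-order probabilistic inference. *IJCAI*.

Schönhage, A. (1981). Partial and total matrix multiplication. *SIAM Journal on Computing*, 10.

Strassen, V. (1973). Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264.
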